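# On the Convergence Exponent of $K$-step Averaging Stochastic Gradient Descent with Long Delays for Nonconvex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known guarantees for $K$-step averaging SGD (K-AVG, or Local SGD) on general nonconvex objectives need the delay $K$ to be at most of order $1/\gamma$, where $\gamma$ is the stepsize. We determine what happens beyond this range on a fixed objective with finitely many critical points and an error bound. With $P$ learners, $N$ rounds and gradient variance $M$, the expected average squared gradient norm is
$$O\big((1/N+\gamma^2KM)^{1/P^h}\big),$$
where $h$ is the length of the longest chain of gradient flow connections between critical points. Delays up to $o(1/\gamma^2)$ are therefore admissible. We prove a matching lower bound for every $P\ge2$ and $h\ge1$ on a smooth Morse function of two variables. A second example attains the rate $N^{-1/P^h}$ with arbitrarily small additive noise. Thus, under long delays, adding learners worsens the exponent of the worst-case rate.

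## 1 Introduction

Periodic model averaging is a standard way to save communication in large-scale training. In K-AVG, each of $P$ learners takes $K$ steps of stochastic gradient descent (SGD), and the learners then average their parameters. Zhou and Cong (2018) proved convergence for $L$-smooth nonconvex objectives under a stepsize condition that forces $\gamma LK\le1$.

Their bound has since been sharpened. Wang and Joshi (2021) and Koloskova et al. (2020) obtain a stationary error of order $\gamma LM/P+\gamma^2L^2KM$, still for $\gamma LK=O(1)$. The bound of Yu et al. (2019) has no such condition, but is informative only when $\gamma LK$ is small. Longer delays are understood under convexity (Stich, 2019; Woodworth et al., 2020), near-convexity (Luo et al., 2025) and the Polyak–Łojasiewicz condition (Haddadpour et al., 2019). Closest to our regime, Gu et al. (2024) recommend $K\propto1/\gamma^2$ for deep learning and analyze this rule near a single manifold of minimizers.

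Sharp lower bounds for K-AVG are known for convex objectives (Glasgow et al., 2022; see Patel et al., 2026, for heterogeneous data). Fradin et al. (2025) note the lack of a nonconvex counterpart. The nonconvex lower bound of Woodworth (2021) concerns general intermittent communication algorithms, so it does not isolate the cost of averaging.

None of these upper bounds covers rounds so long that the learners reach different critical points. Averaging can then undo their progress, as Zhang et al. (2016) showed for one-shot averaging. Zhou and Cong raise this possibility when discussing the best $K$. They also report that long delays are tolerated with few learners and costly with many, although their bound only improves with $P$. This leaves two questions. How far can their stepsize condition be relaxed on a given objective? How does the rate then depend on $P$?

We answer both for objectives with finitely many critical points and an error bound. The condition $\gamma K=O(1)$ can be relaxed to $\gamma^2K=o(1)$, and no further. The price is that the one-learner bound $1/N+\gamma^2KM$ is raised to the power $1/P^h$, and this power is optimal. To our knowledge, neither the convergence result nor a lower bound with such an exponent was known.

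Our examples draw on three earlier ideas. Du et al. (2017) use a chain of saddles to slow down gradient descent. State-dependent noise can make a saddle attracting (see Chen et al., 2023). Doubly exponentially graded probabilities, with a reset after each failure, appear in the reachability games of Hansen et al. (2009). Here both the resets and the powers of $P$ come from averaging.

Section 2 gives the assumptions and notation. Section 3 states and discusses the results, Section 4 concludes, and Section 5 contains the proofs.

## 2 Preliminaries and notations

We write $\|\cdot\|$ for the Euclidean norm on $\mathbb R^d$. The parameters are:

- $P$, the number of learners;
- $K$, the delay, and $N$, the number of rounds;
- $\gamma$, the stepsize, and $B$, the batch size;
- $\nu=\gamma^2KM/B$, which bounds the variance of the noise added to one learner in one round.

We minimize $F:\mathbb R^d\to\mathbb R$ using stochastic gradients $\nabla F(w;\xi)$ with i.i.d. samples $\xi$. The first four assumptions are those of Zhou and Cong (2018), with the lower bound on $F$ taken to be global.

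**Assumption 1.** $\nabla F$ is $L$-Lipschitz.

**Assumption 2.** $F^*=\inf F>-\infty$.

**Assumption 3.** $\mathbb E_\xi\nabla F(w;\xi)=\nabla F(w)$ for all $w$.

**Assumption 4.** $\mathbb E_\xi\|\nabla F(w;\xi)-\nabla F(w)\|^2\le M$ for all $w$.

An *oracle* is a random vector field $\nabla F(w;\xi)$ satisfying Assumptions 3 and 4. Let $\mathcal C$ be the set of critical points of $F$, and let $D(w)=\operatorname{dist}(w,\mathcal C)$.

**Assumption 5.** $\mathcal C$ is finite and nonempty, and $\|\nabla F(w)\|\ge\mu D(w)$ for some $\mu>0$ and all $w$.

This is an error bound in the sense of Luo and Tseng (1993). It allows any finite number of saddles and local minima. For example, let $\ell$ be a $C^2$ loss with bounded gradient and Hessian, and let $\lambda>0$. By Sard's theorem, $\ell(w)+\frac\lambda2\|w\|^2+\langle b,w\rangle$ satisfies Assumption 5 for almost every $b$.

For distinct $c,c'\in\mathcal C$, write $c\to c'$ if some solution of $\dot w=-\nabla F(w)$ tends to $c$ as $t\to-\infty$ and to $c'$ as $t\to+\infty$. This implies $F(c)>F(c')$. Let $h(c)$ be the largest number of arrows in a chain $c\to c'\to c''\to\cdots$. The **depth** of $F$ is $\max_c h(c)$.

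The depth is at most the number of critical points that are not local minima. If the gradient flow is Morse–Smale, the Morse index drops along each arrow, so the depth is also at most $d$ (Smale, 1961).

## 3 Main results

We recall the algorithm.

> **Algorithm 1 (K-AVG).** Start from $\widetilde w_1$. In round $n=1,2,\dots$, each learner $j$ sets $w^j_0=\widetilde w_n$ and, with fresh samples, computes
> $$w^j_{k+1}=w^j_k-\frac\gamma B\sum_{s=1}^B\nabla F(w^j_k;\xi^j_{k,s}),\qquad k=0,\dots,K-1.$$
> Then $\widetilde w_{n+1}=\frac1P\sum_{j=1}^Pw^j_K$.

We use the same error measure as Zhou and Cong:
$$\mathcal E_N=\frac1N\sum_{n=1}^N\mathbb E\|\nabla F(\widetilde w_n)\|^2 .$$

### 3.1 Convergence of K-AVG with long delays

Our first theorem starts where the earlier stepsize conditions end.

**Theorem 3.1** (Fixed objective, long delay). *Let $F$ satisfy Assumptions 1, 2 and 5 and have depth at most $h$, where $h\ge1$. Fix $P\ge1$ and $\widetilde w_1$. There are constants $\gamma_0,C>0$, depending only on $F$, $P$ and $\widetilde w_1$, with the following property. For every oracle, all $N$ and $B$, and all $\gamma,K$ with*
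$$\gamma\le\gamma_0,\qquad \gamma LK\ge\tfrac12,\qquad \nu\le1,$$
*we have*
$$\mathcal E_N\le C\min\Big\{\Big(\frac1N+\nu\Big)^{1/P^h},\ \ \frac1N+e^{2\gamma LK}\nu\Big\}.\tag{3.1}$$

The proof is in Section 5.1. The second bound is a routine stability estimate. The content of the theorem is the first bound, which holds however large $\gamma LK$ is. Its constant depends on the objective, and the value given by our proof grows quickly with $P$ and $d$.

### 3.2 The exponent $1/P^h$ cannot be improved

**Theorem 3.2** (Morse objective, matching lower bound). *For all $h\ge1$ and $P_0\ge2$ there are a point $\widetilde w_1$ and a $C^\infty$ function $F:\mathbb R^2\to\mathbb R$ of depth $h$, with nondegenerate critical points and satisfying Assumptions 1, 2 and 5, such that the following holds. For each $M>0$ there are $\gamma_0,C>0$ such that, whenever*
$$2\le P\le P_0,\quad B=1,\quad N\ge1,\quad\gamma\le\gamma_0,\quad \gamma K\ge C\log(1/\gamma),\quad\nu\le1,$$
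*some oracle with variance at most $M$ gives*
$$\mathcal E_N\ge\frac1C\Big(\frac1N+\nu\Big)^{1/P^h}.\tag{3.2}$$

The proof is in Section 5.2. The objective is fixed, and only the oracle depends on the parameters of the run. These are the same quantifiers as in Theorem 3.1.

The logarithmic condition on $\gamma K$ is needed. If $\frac12\le\gamma LK\le\frac18\log(1/\gamma)$ and $M,B$ are fixed, the second bound in (3.1) is $O(1/N+\nu^{2/3})$.

The mechanism is as follows. Suppose that a learner leaves the saddle $c_i$ for the lower saddle $c_{i-1}$ with probability $p_i$ per round. All learners leave together with probability $p_i^P$. They split with probability of order $p_i$, and their average may then lie above the whole chain. The level $c_{i-1}$ is thus entered at rate $p_i^P$ and lost at rate $p_{i-1}$. These rates balance when $p_i\approx p_{i-1}^{1/P}$, so each saddle costs one $P$-th root.

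### 3.3 K-AVG allows for quadratically longer delays

**Corollary 3.1.** *Fix $P\ge2$, $h\ge1$, $M>0$, $B=1$ and $1<s<2$. Let $K=\lfloor\gamma^{-s}\rfloor$ and $N\ge1/\nu$. As $\gamma\to0$, every objective in Theorem 3.1 satisfies*
$$\mathcal E_N=O\big(\gamma^{(2-s)/P^h}\big)$$
*uniformly over oracles, and one such objective attains this order. For that objective and $K=\lfloor1/(M\gamma^2)\rfloor$, the worst-case error does not tend to zero.*

*Proof.* In the first case $\nu\asymp\gamma^{2-s}$, and in the second $\nu\to1$. In both, $\gamma K/\log(1/\gamma)\to\infty$. Apply Theorems 3.1 and 3.2. ∎

### 3.4 More learners can make K-AVG slower

The oracle in Theorem 3.2 depends on the state. If saddles of the form $\frac12x|x|+\frac12y^2$ are allowed, the same exponent in $N$ arises from the sample losses $F(w)+\langle\xi,w\rangle$.

**Theorem 3.3** (Additive noise, any batch size). *For all $h\ge1$ and $P_0\ge2$ there are a function $F:\mathbb R^2\to\mathbb R$ of depth $h$ satisfying Assumptions 1, 2 and 5, a point $\widetilde w_1$, and $\gamma_0,C>0$ such that the following holds. Let $2\le P\le P_0$, $\gamma\le\gamma_0$, $N,B\ge1$ and $\sigma>0$. For every sufficiently large $K$ there is a mean-zero random vector $\xi$ with $\|\xi\|\le\sigma$ such that the oracle $\nabla F(w)+\xi$ has $\nu\le\gamma^2\sigma^2$ and*
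$$\mathcal E_N\ge C^{-1}N^{-1/P^h}.$$

The proof is in Section 5.3. Take $\gamma^2\sigma^2\le1/N$. By Theorem 3.1, one learner has error $O(1/N)$ on this instance, while $P$ learners have error $\Theta(N^{-1/P^h})$. Guaranteeing error $\varepsilon$ therefore takes $\Theta(\varepsilon^{-P^h})$ rounds in the worst case, even when the noise is negligible.

Both lower bounds concern $\mathcal E_N$, that is, a uniformly chosen synchronized iterate. They do not apply to the best iterate.

## 4 Conclusion

On a fixed objective satisfying Assumption 5, K-AVG converges for delays up to $o(1/\gamma^2)$. Its worst-case exponent in this regime is exactly $1/P^h$, because progress past a saddle can require all learners to move together. Long delays can therefore become more harmful as learners are added, although we do not claim that this mechanism explains the experiments of Zhou and Cong. Whether the exponent improves for Gaussian noise, or for Morse–Smale objectives, remains open.

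## 5 Proofs

### 5.1 Proof of Theorem 3.1

**Normalization.** Replacing $(F,\gamma,M)$ by $(F/L,L\gamma,M/L^2)$, we assume $L=1$, so $\mu\le1$. Put the origin at a critical point. Replacing $F(w)$ by $\lambda^{-2}F(\lambda w)$ divides the iterates by $\lambda$ and $\nu$ by $\lambda^2$. Taking $\lambda\ge1$ large, we may assume
$$\operatorname{diam}\mathcal C+\sqrt{2H}/\mu\le\tfrac14,\qquad H:=\max_{\mathcal C}F-F^*.$$
Fix $r_0\in(0,1/8]$ such that distinct critical points are at least $4r_0$ apart. Write $\tau=\gamma K\ge1/2$ and assume $\gamma\le1/8$. The letter $C$ denotes constants depending only on $F,P,\widetilde w_1$. We use the standard bounds
$$\|\nabla F\|\le D,\qquad |F(w)-F(c)|\le\tfrac12\|w-c\|^2\ \ (c\in\mathcal C),\qquad F-F^*\ge\tfrac12\|\nabla F\|^2\ge\tfrac{\mu^2}2D^2 .$$

**One learner.** Consider a learner that starts at $w_0=x$ and ends at $Y=w_K$. Write its steps as $w_{k+1}=w_k-\gamma\nabla F(w_k)-\gamma\zeta_k$, and define
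$$z_k=w_k+\gamma\sum_{i<k}\zeta_i,\qquad Z=\max_{k\le K}\|z_k-w_k\|,\qquad m=\max_{k\le K}D(z_k).$$
Doob's inequality gives $\mathbb EZ^2\le4\nu$. Since $z_{k+1}=z_k-\gamma\nabla F(w_k)$, we have $\|z_{k+1}-z_k\|\le\gamma(D(z_k)+Z)$. By smoothness,
$$\begin{aligned}F(z_{k+1})&\le F(z_k)-\tfrac\gamma2\|\nabla F(z_k)\|^2+\tfrac\gamma2\|\nabla F(z_k)-\nabla F(w_k)\|^2\\&\le F(z_k)-\tfrac\gamma2\big(\mu^2D(z_k)^2-Z^2\big).\end{aligned}\tag{5.1}$$

**Lemma 5.1.** *There are positive constants $\theta,\alpha,\tau_0,C_1$ and $\rho_0\le r_0$ such that the following hold on every sample path.*

*(a) For every $y\in\mathbb R^d$, $\ F(y)\le F(x)-\theta m^2+C_1(Z^2+\|y-Y\|^2)$.*

*(b) For all $k$, $\|z_k\|\le\frac14+\|x\|/\mu+Z/\mu^2$. If $\tau\ge\tau_0$, then $\|Y\|\le\frac14+\frac12\|x\|+2Z/\mu^2$.*

*(c) If $\tau\ge\tau_0$, $c\in\mathcal C$ and $\|x-c\|\le\rho_0$, then*
$$4\alpha\|Y-c\|^2\le\alpha\|x-c\|^2+C_1Z^2+F(c)-F(Y).$$

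*Proof.* (a) By (5.1), a step increases $F(z_k)$ only if $D(z_k)<Z/\mu$. In that case both $F(z_k)$ and $F(z_{k+1})$ lie within $Z^2/\mu^2$ of the same critical value. Any net increase is covered by such steps, so
$$F(z_l)\le F(z_k)+2|\mathcal C|Z^2/\mu^2\qquad(k\le l).\tag{5.2}$$

Suppose $m>Z$, so that each step has length at most $2\gamma m$. Let $k_1=\lceil1/(8\gamma)\rceil$; then $\frac18\le\gamma k_1\le\frac14$. Choose a block of $k_1$ consecutive steps in $[0,K]$ containing an index with $D(z_k)=m$. On this block $D(z_k)\ge m/2$, so by (5.1) $F$ drops by at least $\mu^2m^2/64-Z^2/8$. Applying (5.2) before and after the block gives
$$F(z_K)\le F(x)-\mu^2m^2/64+CZ^2.$$
By (5.2), this also holds when $m\le Z$. Finally,
$$F(y)\le F(z_K)+m\|y-z_K\|+\tfrac12\|y-z_K\|^2,\qquad \|y-z_K\|\le\|y-Y\|+Z.$$
Young's inequality gives (a) with $\theta=\mu^2/128$.

(b) Let $G_k=F(z_k)-\max_{\mathcal C}F$, so $G_k\le\frac12D(z_k)^2$. By (5.1), $G_{k+1}\le(1-\gamma\mu^2)G_k+\gamma Z^2/2$. Hence
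$$\mu^2D(z_k)^2\le2(H+G_k)\le2H+e^{-\mu^2\gamma k}\|x\|^2+Z^2/\mu^2.$$
Both claims follow from $\|z_k\|\le\operatorname{diam}\mathcal C+D(z_k)$, provided $e^{-\mu^2\tau_0/2}\le\mu/2$.

(c) Suppose first that $\|z_k-c\|\le r_0$ for all $k$, so that $D(z_k)=\|z_k-c\|$. Put $\beta=\mu^2/24$ and
$$W(w)=F(w)-F(c)+\beta\|w-c\|^2\le\|w-c\|^2 .$$
The bound on the step length gives $\|z_{k+1}-c\|^2\le\|z_k-c\|^2+6\gamma(\|z_k-c\|^2+Z^2)$. Together with (5.1),
$$W(z_{k+1})\le W(z_k)-\tfrac{\gamma\mu^2}4\|z_k-c\|^2+\gamma Z^2\le\big(1-\tfrac{\gamma\mu^2}4\big)W(z_k)+\gamma Z^2.$$
Thus $W(z_K)\le e^{-\mu^2\tau/4}\|x-c\|^2+4Z^2/\mu^2$. Also $W(Y)\le W(z_K)+2Z(\|Y-c\|+Z)$. By Young's inequality,
$$\tfrac\beta2\|Y-c\|^2\le e^{-\mu^2\tau/4}\|x-c\|^2+CZ^2+F(c)-F(Y).$$

Suppose instead that the path leaves this ball. The first step that leaves it shows $m+Z\ge r_0/2$. Therefore $\|Y-c\|\le m+Z+\frac14\le(m+Z)/r_0$. Take $\rho_0^2=\theta r_0^2/8$. Part (a) with $y=Y$ gives
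$$F(Y)-F(c)\le\tfrac12\rho_0^2-\tfrac\theta2(m+Z)^2+CZ^2\le-\tfrac{\theta r_0^2}4\|Y-c\|^2+CZ^2 .$$
In both cases (c) holds with $\alpha=\min(\beta/8,\theta r_0^2/16)$, provided $e^{-\mu^2\tau_0/4}\le\alpha$. ∎

From now on, a superscript $j$ refers to learner $j$. The next lemma says that, while the average stays close to one learner, the algorithm can only follow arrows. Its proof is a standard pseudo-trajectory argument (see Benaïm, 1999).

**Lemma 5.2.** *There is $\epsilon_1>0$ with the following property. Let $\gamma\le\epsilon_1$, and consider consecutive rounds in each of which*
$$\|\widetilde w_n\|\le1,\qquad Z^1\le\epsilon_1,\qquad\|\widetilde w_{n+1}-Y^1\|\le\epsilon_1 .$$
*If the first starts within $\epsilon_1$ of $c\in\mathcal C$ and the last ends within $\epsilon_1$ of $c'\in\mathcal C\setminus\{c\}$, then $h(c')<h(c)$.*

*Proof.* Since $\mathcal C$ is finite, it suffices to fix $c\ne c'$, assume that such runs exist with tolerances tending to zero, and find a chain of arrows from $c$ to $c'$.

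For the $i$-th run, concatenate the paths $z^1_k$, giving each step a duration equal to the stepsize. Extend by $c$ to the left and by $c'$ to the right, and call the result $\omega_i:\mathbb R\to\mathbb R^d$. These functions are uniformly bounded by Lemma 5.1(b). They are Euler schemes with vanishing stepsizes and gradient errors, interrupted by vanishing jumps at times at least $1/2$ apart. By Gronwall's inequality, every sequence of time shifts of the $\omega_i$ has a subsequence converging locally uniformly to a bounded solution of the gradient flow.

Call $b\in\mathcal C$ *visited* if $\omega_i(t_i)\to b$ for some times $t_i$ along the current subsequence. The point $c$ is visited. Let $b\ne c'$ be visited, and let $t_i'$ be the first time after $t_i$ with $\|\omega_i-b\|\ge r_0$. Since $b$ is an equilibrium, $t'_i-t_i\to\infty$. A subsequential limit $\omega$ of $\omega_i(t_i'+\cdot)$ therefore satisfies $\|\omega(0)-b\|=r_0$, and $\|\omega(t)-b\|\le r_0$ for $t\le0$.

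Because $\mathcal C$ is finite, a bounded gradient trajectory converges to a critical point at each end. Hence $b\to b':=\omega(+\infty)$, and $b'$ is visited by a diagonal argument. Since $F$ decreases along arrows, repeating this step must end at $c'$. ∎

**Reductions.** Write $\eta=1/N+\nu$ and $\langle X_n\rangle=\frac1N\sum_{n=1}^N\mathbb EX_n$. Set $\gamma_0=\min(1/8,\epsilon_1)$.

Let $x_k$ be exact gradient descent from $x$. Then $\|z_{k+1}-x_{k+1}\|\le(1+\gamma)\|z_k-x_k\|+\gamma Z$, so $\|Y-x_K\|\le e^\tau Z$. Apply Lemma 5.1(a) to the noiseless path $x_k$ with $y=\widetilde w_{n+1}$, and sum over $n$. This gives
$$\mathcal E_N\le C(1/N+e^{2\tau}\nu),\tag{5.3}$$
which is the second bound in (3.1). If $P=1$, Lemma 5.1(a) with $y=Y$ gives $\mathcal E_N\le C\eta$ in the same way. So assume $P\ge2$.

Let $\phi(w)=(\|w\|-\frac12)_+^2$. For $\tau\ge\tau_0$, convexity of $\phi$ and Lemma 5.1(b) give $\mathbb E\phi(\widetilde w_{n+1})\le\frac12\mathbb E\phi(\widetilde w_n)+C\nu$. Hence
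$$\big\langle\|\nabla F(\widetilde w_n)\|^2\,\mathbf 1\{\|\widetilde w_n\|>1\}\big\rangle\le4\langle\phi(\widetilde w_n)\rangle\le C\eta.\tag{5.4}$$

By (5.3) and (5.4), $\mathcal E_N\le C$ always. If $\tau\le\frac14\log(1/\eta)$, then (5.3) gives $\mathcal E_N\le C\eta^{1/2}$, which suffices. We may therefore assume that $\eta$ is below any fixed constant and that
$$\tau\ge\tfrac14\log(1/\eta)\ge\tau_0.\tag{5.5}$$

**Unanimous rounds.** Let $\rho=\min(\rho_0,\epsilon_1)$. Let $U_c$ be the open ball of radius $\rho$ about $c$, and let $U=\bigcup_cU_c$. Fix $\epsilon>0$ with
$$\epsilon\le\min\big(\epsilon_1,\ r_0,\ \mu^2/8,\ \alpha/6,\ \mu\sqrt\alpha\big),\qquad 9C_1\epsilon^2\Big(1+\frac1{\min(\alpha,\rho^2)}\Big)\le\frac\theta2 .$$
Let $\mathcal R$ be the set of $r\in\{1,\frac12,\frac14,\dots\}$ with $\epsilon^2r^2\ge8\eta$. We may assume $1\in\mathcal R$.

For each $r\in\mathcal R$ there is a partition $\mathcal Q_r$ of $[-2,2)^d$ into cubes such that
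$$\operatorname{diam}Q\le\epsilon\max(D(w),r)\ \text{ for all }w\in Q,\qquad|\mathcal Q_r|\le C\log(2/r).$$
To obtain it, subdivide dyadically any cube that violates the first condition. A subdivided cube of diameter $s$ has $s>\epsilon r$ and lies within $s/\epsilon$ of $\mathcal C$. So there are $O(\log(2/r))$ sizes, with boundedly many subdivided cubes of each size.

Call a round *$r$-unanimous* if $Z^j\le\epsilon r$ for all $j$ and all the $Y^j$ lie in one cube of $\mathcal Q_r$. Suppose a round starts in the closed unit ball. Then $Z\le\epsilon r$ has probability at least $1/2$, and it implies $\|Y\|\le1$ by Lemma 5.1(b). Given the starting point, the learners are i.i.d. Jensen's inequality therefore shows that the round is $r$-unanimous with probability
$$\sum_{Q\in\mathcal Q_r}\Pr(Z\le\epsilon r,\ Y\in Q)^P\ge(2|\mathcal Q_r|)^{-P}.\tag{5.6}$$

Such a round ends in the unit ball, and $\|\widetilde w_{n+1}-Y^1\|\le\epsilon\min(1,m^1+2r)$. Thus Lemma 5.2 applies to runs of such rounds. Moreover, Lemma 5.1(a) and the choice of $\epsilon$ give
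$$F(\widetilde w_{n+1})\le F(\widetilde w_n)-\tfrac\theta2(m^1)^2\qquad\text{whenever }(m^1)^2\ge\min(\alpha,\rho^2)\,r^2.\tag{5.7}$$

Say that a learner started in $U_c$ *escapes at scale $r\in\mathcal R$* if
$$r\le\|Y-c\|<2r,\qquad Z\le\epsilon r,\qquad F(c)-F(Y)\ge2\alpha\|Y-c\|^2 .$$
Fix an integer $T>2/(\theta\rho^2)+32/\mu^2$.

**Lemma 5.3.** *(a) Suppose that $\|\widetilde w_n\|\le1$, $\widetilde w_n\notin U$, and rounds $n,\dots,n+T$ are $1$-unanimous. Then one of $\widetilde w_{n+1},\dots,\widetilde w_{n+T}$ lies in $U$.*

*(b) Suppose that $\widetilde w_n\in U_c$, rounds $n,\dots,n+T$ are $r$-unanimous, and learner 1 escapes at scale $r$ in round $n$. Then one of $\widetilde w_{n+1},\dots,\widetilde w_{n+T}$ lies in some $U_{c'}$ with $h(c')<h(c)$.*

*Proof.* (a) By (5.7), each of these rounds that starts outside $U$ lowers $F$ by at least $\theta\rho^2/2$. But $F-F^*\le1$ on the unit ball.

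(b) By Lemma 5.2, it suffices to show that one of these iterates lies in some $U_{c'}$ with $c'\ne c$. Suppose not, and put $u_i=F(c)-F(\widetilde w_{n+i})$. In round $n$ the average is within $2\epsilon r$ of $Y^1$, and $\|\nabla F(Y^1)\|\le2r$. Hence
$$u_1\ge2\alpha r^2-6\epsilon r^2\ge\alpha r^2\ge\eta .$$

Assume that $1\le i\le T$ and $u_i\ge\alpha r^2$, and consider learner 1 in round $n+i$. If $m<\rho$, its path $z_k$ starts in $U_c$. It also stays there, because its steps are shorter than the gaps between the balls. The quantity $v_k=F(c)-F(z_k)$ then satisfies $v_k\le\frac12D(z_k)^2$. Since $Z^2\le\mu^2\alpha r^2$, induction with (5.1) gives $v_{k+1}\ge(1+\gamma\mu^2/2)v_k$. Therefore $m^2\ge v_K\ge e^{\mu^2\tau/4}u_i$.

In all cases, then, $m^2\ge\min(\rho^2,e^{\mu^2\tau/4}u_i)$. By (5.7) and (5.5), for small $\eta$,
$$u_{i+1}\ge u_i+\min\big(\theta\rho^2/2,\ \eta^{-\mu^2/32}u_i\big).$$
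The choice of $T$ now gives $u_{T+1}>1$. This is impossible, since $F(c)-F^*\le1$. ∎

**Counting entries and exits.** Define
$$e_c=\big\langle\mathbf 1\{\widetilde w_n\in U_c,\ \widetilde w_{n+1}\notin U_c\}\big\rangle,\qquad g_c=\big\langle\|\widetilde w_n-c\|^2\,\mathbf 1\{\widetilde w_n\in U_c\}\big\rangle .$$
Entries into $U_c$ and exits from $U_c$ alternate. Therefore
$$\big\langle\mathbf 1\{\widetilde w_n\notin U_c,\ \widetilde w_{n+i}\in U_c\text{ for some }1\le i\le T\}\big\rangle\le C(e_c+1/N).\tag{5.8}$$

Let $p_{c,r}(x)$ be the probability that a learner started at $x\in U_c$ escapes at scale $r$, and set $p_{c,r}=0$ outside $U_c$. Arguing as in (5.6), the event in Lemma 5.3(b) has conditional probability at least
$$p_{c,r}(\widetilde w_n)^P\,(2|\mathcal Q_r|)^{-P(T+1)}.$$
If $h(c)=0$, this event is impossible, so $p_{c,r}=0$. Otherwise, Jensen's inequality and (5.8) give
$$\langle p_{c,r}(\widetilde w_n)\rangle\le C\big(\log(2/r)\big)^{T+1}\Big(\frac1N+\sum_{h(c')<h(c)}e_{c'}\Big)^{1/P}.$$
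Put $\Lambda_c=\sum_{r\in\mathcal R}4r^2\langle p_{c,r}(\widetilde w_n)\rangle$. The series $\sum_r r^2(\log(2/r))^{T+1}$ over dyadic $r\le1$ converges, so
$$\Lambda_c\le C\Big(\frac1N+\sum_{h(c')<h(c)}e_{c'}\Big)^{1/P},\qquad\Lambda_c=0\ \text{ if }h(c)=0.\tag{5.9}$$

Next, a learner started at $x\in U_c$ that escapes at no scale satisfies
$$\|Y-c\|^2\le\tfrac12\|x-c\|^2+C(Z^2+\eta).$$
There are three cases to check.

- If $\|Y-c\|\ge2$, Lemma 5.1(b) gives $\|Y-c\|\le4Z/\mu^2$.
- If $\|Y-c\|<\min\mathcal R$, then $\|Y-c\|^2\le32\eta/\epsilon^2$.
- Otherwise $r\le\|Y-c\|<2r$ for some $r\in\mathcal R$. Then either $Z>\epsilon r$, or $F(c)-F(Y)<2\alpha\|Y-c\|^2$ and Lemma 5.1(c) applies.

By convexity of the squared norm, for $x\in U_c$,
$$\mathbb E\big[\|\widetilde w_{n+1}-c\|^2\,\big|\,\widetilde w_n=x\big]\le\tfrac12\|x-c\|^2+C\eta+\sum_{r\in\mathcal R}4r^2p_{c,r}(x).\tag{5.10}$$
The function $\min(\|w-c\|^2,\rho^2)$ cannot increase in a round that starts outside $U_c$. Summing its increments and using (5.10) gives $g_c\le C(\eta+\Lambda_c)$. Markov's inequality in (5.10) then gives $e_c\le C(\eta+\Lambda_c)$. By (5.9) and induction on $h(c)$,
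$$g_c+e_c\le C\eta^{1/P^{h(c)}}.$$

Finally, Lemma 5.3(a), (5.6) and (5.8) give
$$\big\langle\mathbf 1\{\|\widetilde w_n\|\le1,\ \widetilde w_n\notin U\}\big\rangle\le C\Big(\frac1N+\sum_ce_c\Big).$$
These iterates have $\|\nabla F\|\le1$. The iterates in $U$ contribute at most $\sum_cg_c$ to $\mathcal E_N$, and the remaining ones are covered by (5.4). Hence $\mathcal E_N\le C\eta^{1/P^h}$. ∎

### 5.2 Proof of Theorem 3.2

We drop the normalization and the local notation of Section 5.1. We begin with two lemmas, which are used again in Section 5.3.

The first builds an objective on which every average of disagreeing learners lies on one prescribed orbit. Let $f:\mathbb R\to\mathbb R$ have a Lipschitz derivative with finitely many zeros. Assume that $f''=1$ outside a compact set, and that $|f'(t+x)|=|x|$ for each zero $t$ and all small $x$. Put $G(u,v)=f(u)+v^2/2$.

Call a smooth embedded open arc *descending* if:

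- $G$ is $C^\infty$ near the arc and has negative derivative along it;
- each end tends to a critical point or to infinity;
- near each end, the arc follows a horizontal or vertical orbit of $-\nabla G$.

**Lemma 5.4.** *Take finitely many disjoint descending arcs, one of which is called $\Gamma_*$. There are a diffeomorphism $\Psi$ of $\mathbb R^2$ and a function $F$ satisfying Assumptions 1, 2 and 5 such that:*

1. *The critical points of $F$ are the preimages under $\Psi$ of those of $G$. Near each of them, $F=G\circ\Psi$ and $\Psi$ is a rigid motion, whose rotation may be prescribed.*
2. *The preimage of each arc is an orbit of $-\nabla F$.*
3. *Let $\mathcal M$ be the set of averages of at most $P_0$ critical points of $F$, with repetition allowed but not all equal. Then $\mathcal M\subset\Psi^{-1}(\Gamma_*)$.*

*If $f$ is $C^\infty$, so is $F$.*

*Proof.* Choose the future critical points on a parabola. By strict convexity, the finite set $\mathcal M$ contains none of them.

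We use the disk theorem: orientation-preserving smooth embeddings of finitely many disjoint closed disks in the plane, with disjoint images, extend to a diffeomorphism that is the identity outside a compact set (Hirsch, 1976, Chapter 8). It provides a $\Psi$ that equals the required rigid motions near the chosen points and sends $\mathcal M$ to distinct points of $\Gamma_*$. Let $F_0=G\circ\Psi$.

Along the preimage of an arc, use arclength $t$ and signed normal distance $s$ as coordinates. The function $\psi(t)=\partial_sF_0(t,0)$ vanishes near both ends, where $\Psi$ is a rigid motion. Subtract $\psi(t)\,s\,\chi(s/\kappa)$ from $F_0$, where $\chi$ is a smooth bump equal to $1$ near zero. Do this for each arc, and call the result $F$.

For small $\kappa$, the supports of these corrections are disjoint and avoid the critical points and the other arcs. On each support $|\partial_tF_0|$ is bounded below, and the correction changes $\partial_tF_0$ by $O(\kappa)$. So no critical point is created. On each arc we now have $\partial_sF=0$, so the arc is an orbit.

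Assumptions 1, 2 and 5 hold near the critical points and near infinity by the form of $G$. They hold elsewhere by compactness. ∎

The second lemma is the balance of rates described in Section 3.2.

**Lemma 5.5.** *Let $P\ge2$, $b\in(0,1]$, $\nu\in[0,1]$ and $\eta=1/N+\nu$. Set*
$$a=\frac b{16h},\qquad p_i=a\,\eta^{1/P^i}\quad(0\le i\le h).\tag{5.11}$$
*Let $X_n$ be an adapted process on $\{0,\dots,h,*\}$ with $X_1=*$. Suppose that, conditionally on the past:*

1. *if $0\le i<h$ and $X_n\ne i$, then $\Pr(X_{n+1}=i)\le(2p_{i+1})^P$;*
2. *if $X_n=i$ with $1\le i\le h$, then $\Pr(X_{n+1}=*\text{ or }X_{n+2}=*)\ge bp_i$;*
3. *if $X_n=0$, then $\Pr(X_{n+1}\ne0)\ge b\nu$.*

*Then $\frac1N\sum_{n\le N}\Pr(X_n=*)\ge bp_h/12$.*

*Proof.* Let $\pi_i=\frac1N\sum_{n\le N}\Pr(X_n=i)$. For $i<h$, the expected number of entries into $i$ up to time $N$ is at most $N(2p_{i+1})^P\le4aNp_i$.

By condition 2, a stay at $i\ge1$ has conditional expected length at most $2/(bp_i)$. By condition 3, a stay at $0$, truncated at time $N$, has conditional expected length at most $\min(N,1/(b\nu))\le2/(bp_0)$. Hence $\pi_i\le8a/b=1/(2h)$ for $i<h$, and so $\pi_h+\pi_*\ge1/2$.

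Condition 2 and $\pi_*\ge1/N$ give $bp_h\pi_h\le2\pi_*+3/N\le5\pi_*$. Therefore $1/2\le6\pi_*/(bp_h)$. ∎

**The objective.** Take a $C^\infty$ function $f$ as above whose critical points are local maxima at $1,\dots,h$, with $f(1)<\dots<f(h)$, and local minima at $\frac12,\frac32,\dots,h+\frac12$. Let $\Gamma_*=\{u=h,\ v>0\}$. For $2\le i\le h$, join $(i,0)$ to $(i-1,0)$ by a descending arc as follows.

1. Go left along the axis, and then along a short descending segment to a point $(u_1,v_1)$ with $v_1>0$, $u_1>i-\frac12$ and $f(u_1)>f(i-1)$.
2. Follow the curve $G(u,v)=G(u_1,v_1)-\kappa(u_1-u)$ in $\{v>0\}$ until $u=i-1$. This curve exists for small $\kappa>0$, because $f\le f(u_1)$ on $[i-1,u_1]$.
3. Go vertically down to $(i-1,0)$.

The corners can be rounded, since the descending directions at a point form an open half-plane. The arcs lie in the disjoint strips $i-1\le u<i$.

Apply Lemma 5.4 and take $\widetilde w_1\in\mathcal M$. The resulting $F$ is a $C^\infty$ Morse function whose critical points are saddles $c_h\to\dots\to c_1$ and $h+1$ minima. The orbits leaving $c_1$ end at minima, so the depth is $h$.

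Use the local coordinates $(x,y)$ given by $\Psi$ at each critical point. Choose $r_0$ so small that the boxes $|x|,|y|\le4r_0$ are disjoint, avoid $\mathcal M$, meet the prescribed orbits only in their straight end segments, and lie where $F$ is quadratic. In the box of a saddle, a gradient step is
$$(x,y)\mapsto\big((1+\gamma)x,\ (1-\gamma)y\big).$$
In the box of a minimum, it multiplies both coordinates by $1-\gamma$.

Define the *strip* $S_i=\{|x|\le A\gamma,\ |y|\le r_0\}$ at $c_i$. Call the closed ball of radius $\gamma$ about a minimum a *well*. Euler's method has error $O(\gamma)$ on bounded time intervals. So we can fix $A$ such that the following holds for small $\gamma$:

**(E)** For gradient descent started within $\gamma$ of $\mathcal M$, the first strip or well entered is $S_h$. For $i\ge2$ and a start in $\{-2r_0\le x\le-r_0,\ |y|\le\gamma\}$ at $c_i$, it is $S_{i-1}$.

**The oracle.** We specify the law of the next point $w^+$, and let the stochastic gradient be $(w-w^+)/\gamma$. We need $w^+$ to have mean $\bar w=w-\gamma\nabla F(w)$ and variance at most $\gamma^2M$.

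Let $J=\min(r_0,M/(2A))$ and $\delta=\kappa_1\gamma$. Here $\kappa_1\le\min(1,\sqrt{M/2})$ is a small constant depending on $F$ and $M$. Define $p_i$ by (5.11) with $b=\min(1/16,\kappa_1^2/(2M))$, and note that $p_i\le1/8$. A learner at $(0,\pm\delta)$ in $S_i$ is called *parked* at $c_i$.

We set $w^+=\bar w$ except in three cases.

- **Capture.** Suppose $w\in S_i$, $x\ne0$ and $|y|>\delta$. Set $y^+=(1-\gamma)y$. Let $x^+$ be $\operatorname{sgn}(x)(|x|-A\gamma^2)_+$ or $\operatorname{sgn}(x)J$, with probabilities that give mean $(1+\gamma)x$. The first value is within $2A\gamma^2$ of the mean. So, for small $\gamma$, the second has probability at most $4A\gamma^2/J$, and the variance is at most $2A\gamma^2J\le\gamma^2M$.

- **Rounding.** Suppose $w\in S_i$, $x=0$ and $|y|\le\delta$. Choose $y^+\in\{\pm\delta\}$ with mean $(1-\gamma)y$. If $|y|=\delta$, set $x^+=0$. If $|y|<\delta$, independently set $x^+=-\gamma\delta$ with probability $p_i$ (a *kick*), $x^+=\delta$ with probability $\gamma p_i$, and $x^+=0$ otherwise. The variance is at most $2\delta^2\le\gamma^2M$.

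- **Restart.** Suppose $w$ is in a well, and let $o$ be a parked position at $c_h$. Set $w^+=o$ with probability $\delta^2$, and $w^+=\bar w-\frac{\delta^2}{1-\delta^2}(o-\bar w)$ otherwise. For small $\kappa_1$, the variance is at most $\gamma^2M$ and the second point is within $\gamma^2$ of $\bar w$, hence in the well.

Call a jump to $|x|=J$ in a capture step, or to $x=\delta$ in a rounding step, an *accident*. Call a learner *settled* if it is parked or in a well. A settled learner remains settled for the rest of the round, and a parked learner remains parked at the same saddle.

**Every learner settles.** Consider a learner that starts within $\gamma$ of $\mathcal M$, in a well, or at a point $(0,y)$ of a strip with $|y|\le\delta$. It stays in a fixed bounded set, since exact steps decrease $F$. We claim that it settles within $O(\gamma^{-1}\log(1/\gamma))$ steps.

First, exact gradient descent reaches a strip or a well within that many steps. Indeed, it spends $O(1/\gamma)$ steps at distance at least $r_0$ from $\mathcal C$. Within $r_0$ of a minimum, it contracts to the well. Within $r_0$ of a saddle $c_i$ but outside $S_i$, it has $|x|>A\gamma$, and so it reaches $|x|\ge2r_0$ in $O(\gamma^{-1}\log(1/\gamma))$ steps. At that point $F\le F(c_i)-\frac32r_0^2$, so it does not return within $r_0$ of $c_i$.

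Second, an exact step can enter a strip only at $|y|>r_0/2$, because it does not decrease $|x|$. At most $\lceil1/\gamma\rceil$ capture steps follow, during which $|y|>\delta$. They end with an accident or with $x=0$. In the latter case $y$ contracts to $[-\delta,\delta]$ in $O(\gamma^{-1}\log(1/\gamma))$ steps. One rounding step then parks the learner, kicks it, or causes an accident.

Third, after a kick or an accident we have $|x|\ge\gamma\delta$, and the steps are exact. Within $O(\gamma^{-1}\log(1/\gamma))$ steps, $F\le F(c_i)-\frac32r_0^2$. Any strip entered later before settling therefore has a smaller index. This proves the claim.

The same argument shows that, in one round, a learner has at most one chance of a kick at each saddle, and has an accident with probability $O(\gamma)$.

**The synchronized process.** Let $\gamma K\ge C\log(1/\gamma)$ with $C$ large. Put $X_1=*$, and define $X_{n+1}$ from the end of round $n$:

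- $X_{n+1}=i$ if all learners are parked at $c_i$. Then $\widetilde w_{n+1}=(0,y)\in S_i$ with $|y|\le\delta$.
- $X_{n+1}=0$ if all learners are in the same well. Then $\widetilde w_{n+1}$ is in that well.
- $X_{n+1}=*$ otherwise. If all learners are settled, $\widetilde w_{n+1}$ is then within $\gamma$ of $\mathcal M$.

By induction, every learner is settled at the end of every round. We now check the conditions of Lemma 5.5.

*Condition 1.* Suppose $X_n\ne i$ and $X_{n+1}=i<h$. By (E), each learner was kicked at $c_{i+1}$ or had an accident. Since $\eta\ge\nu\ge\gamma M$, we have $p_{i+1}\ge a\min(1,\sqrt{\gamma M})$. For small $\gamma$ this exceeds the probability of an accident. Independence of the learners gives the bound $(2p_{i+1})^P$.

*Condition 2.* Let $X_n=i\ge1$, and suppose first that $|y|<\delta$. Consider the event that learner 1 is kicked in its first step and never restarts, while learner 2 is parked in its first step. This event forces $X_{n+1}=*$. Since $K\delta^2=\kappa_1^2\nu/M\le1/2$, its probability is at least
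$$p_i(1-K\delta^2)(1-2p_i)\ge p_i/4 .$$

If instead $|y|=\delta$, all learners remain parked. Learners 1 and 2 end with opposite signs of $y$ with probability $\frac12(1-(1-\gamma)^{2K})\ge\frac14$. The next round then starts with $|y|<\delta$. So condition 2 holds with constant $1/16$.

*Condition 3.* If $X_n=0$, learner 1 restarts with probability at least $K\delta^2/2\ge b\nu$, and then $X_{n+1}\ne0$.

The gradient norm is bounded below near the finite set $\mathcal M$. Lemma 5.5 therefore gives (3.2). ∎

### 5.3 Proof of Theorem 3.3

**The objective.** Take $f$ as in Section 5.2, with critical points $0,1,\dots,h$, and $C^\infty$ away from them. Let $f'(x)=x$ for small $x$, and $f'(i+x)=|x|$ for small $x$ and $1\le i\le h$. Use the arcs $(i-1,i)\times\{0\}$ for $1\le i\le h$, and $\Gamma_*=(h,\infty)\times\{0\}$.

Lemma 5.4 gives an objective with critical points $c_h\to\dots\to c_0$, so its depth is $h$. Choose the rotations so that the local $x$-axis at $c_i$ points in the direction $(1,i)$. Take $\widetilde w_1\in\mathcal M$.

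Near $c_i$ with $i\ge1$, a gradient step is $(x,y)\mapsto(x-\gamma|x|,(1-\gamma)y)$. So a small half-box $\{x\ge0\}$ at $c_i$ is convex, invariant and attracted to $c_i$. Call it the *trap* of $c_i$. The trap of $c_0$ is a full box.

Each prescribed orbit enters the interior of the trap at its lower end. By convergence of Euler's method, there are $\gamma_0,r_1>0$ such that, for $\gamma\le\gamma_0$:

- gradient descent started within $r_1$ of $\mathcal M$ enters the trap of $c_h$;
- gradient descent started within $r_1$ of $c_i$, with $i\ge1$ and $x<0$, enters the trap of $c_{i-1}$.

For fixed $\gamma$, the entry times are bounded on compact sets of such starting points.

**An ideal process.** Define $p_1\le\dots\le p_h$ by (5.11) with $b=1/4$ and $\eta=1/N$. Consider a process with $X_1=*$ in which, in round $n$, each of $P$ independent particles starts at level $X_n$, or at level $h$ if $X_n=*$. For one unit of time, each particle moves from level $i\ge1$ to level $i-1$ at rate $p_i$. Let $X_{n+1}$ be the common final level if there is one, and $*$ otherwise.

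This process satisfies Lemma 5.5 with $\nu=0$. For condition 1, each particle must jump from level $i+1$, which has probability at most $p_{i+1}$. For condition 2, the first particle moves and the second does not with probability $(1-e^{-p_i})e^{-p_i}\ge p_i/4$. Hence the expected fraction of $n\le N$ with $X_n=*$ is at least $p_h/48$.

**The noise.** Put
$$\lambda_0=\frac{p_h}{200PN},\qquad\lambda_1=p_1,\qquad\lambda_j=p_j-p_{j-1}\quad(2\le j\le h),$$
$$\xi_j=\kappa\,(\tfrac12-j,\ 1)\quad(1\le j\le h),\qquad\xi_0=-\lambda_0^{-1}\sum_{j=1}^h\lambda_j\xi_j .$$
Let $\xi=\xi_j$ with probability $\lambda_j/(KB)$ for $0\le j\le h$, and $\xi=0$ otherwise. Choose $\kappa>0$, independently of $K$, so small that $\|\xi\|\le\sigma$ and $\gamma\|\xi\|$ is less than half of $r_1$ and half of each trap's radius. Then $\mathbb E\xi=0$ and $\mathbb E\|\xi\|^2\le\sigma^2/(KB)$, so $\nu\le\gamma^2\sigma^2$.

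A sample $\xi_j$ with $j\ge1$ displaces a learner by $-\gamma\xi_j/B$. At $c_i$, the $x$-component of this displacement has the sign of $j-\frac12-i$. So, for a learner sufficiently close to $c_i$, the sample leads to the trap of $c_{i-1}$ if $j\le i$, and leaves the learner in the trap of $c_i$ otherwise. For $i\ge1$, the total rate of samples of the first kind is $\sum_{j=1}^i\lambda_j=p_i$.

Now let $K\to\infty$ with everything else fixed, and measure time in rounds. During the first $N$ rounds, the occurrences of the $\xi_j$ at the different learners converge to independent Poisson processes with rates $\lambda_j$. With probability $1-o(1)$, these occurrences are at least $\sqrt K$ steps from one another and from the synchronization times. The value $\xi_0$ occurs with probability at most $PN\lambda_0=p_h/200$.

Outside these exceptional events, induction shows that each learner is in a trap, within $o(1)$ of its critical point, just before each of its nonzero samples and each synchronization. If all learners are in the same trap, so is their average. Otherwise their average is within $o(1)$ of $\mathcal M$, and all of them proceed to the trap of $c_h$. The levels of the learners therefore follow the rules of the ideal process.

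Consequently, the expected fraction of $n\le N$ for which $\widetilde w_n$ is within $o(1)$ of $\mathcal M$ is at least
$$\frac{p_h}{48}-\frac{p_h}{200}-o(1)\ge\frac{p_h}{100}$$
for large $K$. Since $p_h=N^{-1/P^h}/(64h)$ and the gradient norm is bounded below near $\mathcal M$, the theorem follows. ∎
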